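\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,times,parskip,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\yst}{y^{(s,t)}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}

\title{The shortest-path lasso with many terminals: $n^{\Theta(\log n)}$ steps in the worst case on lines and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Taghvaei and Georgiou wrote the shortest path problem between two vertices as a lasso. They showed that, when shortest paths are unique, least angle regression (LARS) retraces the bi-directional Dijkstra algorithm, so the solution path has at most $n$ linear pieces on a graph with $n$ vertices. We show that this efficiency is lost for many terminals, even if the graph is a line. With one source at an end of the line and a suitable set of unit targets, the path can have $n^{\Omega(\log n)}$ pieces. The weights in the example are integers with $O(\log^2 n)$ bits. We also prove a matching upper bound for all trees. More precisely, for all $2\le k\le n$, the worst case over trees with at most $k$ terminals is $n^{\Theta(\log k)}$, and lines with unit sources and sinks attain it. As consequences, the worst-case path has $n^{\Theta(\log n)}$ pieces for one-dimensional Lipschitz regression on $n$ points, and $m^{\Theta(\log m)}$ pieces for the lasso with a nonsingular tridiagonal $m\times m$ Gram matrix.
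\end{abstract}

\section{Introduction}

Dijkstra's algorithm~\cite{dijkstra} and the LARS algorithm~\cite{efron} for the lasso~\cite{tibshirani} both build a solution one variable at a time. Dong, Taghvaei and Georgiou~\cite{dtg,dtg2} turned this resemblance into a theorem. They take a weighted incidence matrix as the design, and the vector $\yst$ with entries $+1$ at a source $s$ and $-1$ at a target $t$ as the response. If shortest paths from $s$ and from $t$ are unique, LARS grows two shortest path trees, never removes an edge, and stops when the trees meet. The solution path therefore has at most $n$ linear pieces.

Dijkstra's algorithm serves any set $T$ of targets within the same $n$ steps. The lasso extends just as naturally: with the response $\sum_{t\in T}\yst$, its limit is a superposition of shortest paths to the targets. We ask how much of the step bound survives this extension. We concentrate on trees. These are the connected graphs whose design has full column rank, and they are set aside in~\cite{dtg} because routing on them is trivial. A long solution path on a tree is thus due entirely to the formulation. Our contributions are the following.

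(i) We construct a line on which LARS needs $n^{\Omega(\log n)}$ steps to connect one source to a set of targets. If several sources are allowed, $k$ terminals suffice for $n^{\Omega(\log k)}$ steps.

(ii) We prove that $n^{O(\log k)}$ is an upper bound for every tree, all positive weights, and every real response with at most $k$ nonzero entries. The same bound holds for graphs with a bounded number of independent cycles.

For an unrestricted design with $m$ independent columns, the worst case is $(3^m+1)/2$ pieces, by Mairal and Yu~\cite{mairal}. Their design is not an incidence matrix. Zadeh's exponential examples for minimum cost flow~\cite{zadeh} rely on networks with many cycles. Chapel et al.~\cite{chapel} follow a lasso path with a bipartite incidence design to solve unbalanced transport problems, and observe polynomial running times in experiments. The closest result on a line concerns the fused lasso, which penalizes the differences of neighboring fitted values. Its path has $O(n)$ pieces with equal weights~\cite{hoefling}, and Bento, Furmaniak and Ray~\cite{bento} showed that the worst case with general weights is $\Theta(n^2)$. Our problem amounts to \emph{bounding} each of these differences, which is Lipschitz regression. Isotonic and unimodal versions of that problem have near-linear algorithms for a single Lipschitz constant~\cite{agarwal}. For its whole path, on a line or on a tree, we know of no earlier superpolynomial lower bound or subexponential upper bound.

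The order $n^{\Theta(\log n)}$ is familiar from shortest paths whose edge lengths vary linearly with a parameter. There the upper bound is due to Gusfield~\cite{gusfield} and the lower bound to Carstensen~\cite{carstensen}; see also~\cite{ms,gr}. Those results count changes of route, and a tree offers no choice of route. We do borrow their outlines. As in Carstensen's construction, we encode the digits of the parameter at a constant factor in size per digit. As in Gusfield's proof, we halve the instance repeatedly, and as in~\cite{mulmuley} we refine a partition of the parameter space once per level. The new ingredients are the nested polygons that store the digits on a line, and a maximum principle that makes halving possible.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:results} states the bounds. They are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:relation} gives the consequences for regression. Two auxiliary lemmas are proved in the Appendix.

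\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and the lasso formulation}
Consider a connected graph with $n\ge2$ vertices, $m$ arbitrarily oriented edges, and weights $w_e>0$. The column of the incidence matrix $D$ for an edge has $+1$ at its tail and $-1$ at its head. Put $W=\mathrm{diag}(w)$ and $Q=DW^{-1}$. The problem of~\cite{dtg}, with a general response $y\in\R^n$, is
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^m}~\frac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1,\qquad \lambda>0.
\end{equation}
A vertex with $y_v\neq0$ is a \emph{terminal}. A \emph{line} is the graph on $\{1,\dots,n\}$ in which edge $x$ goes from $x$ to $x+1$, for $1\le x<n$. Logarithms are to base $2$ unless another base is shown, and all implied constants are absolute.

\subsection{KKT conditions}
We work with the \emph{time} $\tau=1/\lambda$, the \emph{flow} $f=\tau W^{-1}\beta$, and the \emph{potential} $\phi=\tau(y-Q\beta)$. Problem~\eqref{eq:lasso} becomes
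\begin{equation}\label{eq:flow}
\min_{f\in\R^m}~\frac12\|\tau y-Df\|_2^2+\sum_e w_e|f_e|.
\end{equation}
Its solutions are characterized by
\begin{equation}\label{eq:kkt}
\phi+Df=\tau y,\qquad (D^T\phi)_e\in w_e\Sign(f_e)\quad\text{for all } e,
\end{equation}
where $\Sign(0)=[-1,1]$ and $\Sign(a)=\{\sign a\}$ for $a\ne0$. Both~\eqref{eq:flow} and~\eqref{eq:kkt} make sense with zero weights, which we allow in intermediate constructions.

On a tree $D$ is injective, so the solution is unique. For positive weights, $\beta(\lambda)$ is continuous and piecewise affine. Its \emph{pieces} are the maximal intervals on which it is affine. LARS, in its lasso form, takes one step from each piece to the next.

For a prescribed sign vector $\sign(f)$, the triples $(\tau,\phi,f)$ satisfying~\eqref{eq:kkt} form a convex set. On a tree, each sign vector therefore occurs on an interval, on which $f$ is affine in $\tau$ and $\beta$ is affine in $\lambda$. Hence the number of pieces is at most the number of sign vectors. For lower bounds we use the following notion.

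\begin{definition}
A set of times is \emph{separated} if, for any two of them, some edge has flow at least $1$ at one and at most $-1$ at the other.
\end{definition}

\begin{lemma}\label{lem:round}
Suppose that a line with at most $n$ vertices, nonnegative weights and response $y$ has a separated set of $R$ times. Let $A$ be an upper bound on the weights and on $\tau\|y\|_2$ at these times. Extend the line to $n$ vertices by appending non-terminals at its right end. Then there are positive integer weights, at most $n^3A+1$, for which the solution path has at least $R$ pieces.
\end{lemma}

The proof is in Appendix~\ref{apdx:round}.

\section{Length of the solution path}\label{sec:results}

Let $\Lambda(n,k)$ be the largest number of pieces over all trees with $n$ vertices, all positive weights, and all responses with at most $k$ terminals.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that
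\[
n^{c\log k}\le\Lambda(n,k)\le n^{C\log k}\qquad\text{for all } 2\le k\le n.
\]
The lower bound holds on a line, with $y\in\{0,\pm1\}^n$, $\sum_vy_v=0$, and positive integer weights at most $n^{C\log k}$.
\end{theorem}

When the number of targets is unrestricted, one source is enough.

\begin{theorem}\label{thm:source}
For every sufficiently large $n$ there are a line with $n$ vertices and positive integer weights at most $n^{O(\log n)}$, and a set $T$ of targets, with the following property. For $s=1$ and $y=\sum_{t\in T}\yst$, the solution path of~\eqref{eq:lasso} has $n^{\Omega(\log n)}$ pieces.
\end{theorem}

The upper bound of Theorem~\ref{thm:main} is the case $d=0$ of the next statement.

\begin{theorem}\label{thm:upper}
Consider a connected graph with positive weights and $d=m-n+1$ independent cycles. If $y$ has at most $k$ nonzero entries, where $k\ge2$, then the solutions of~\eqref{eq:lasso} for all $\lambda>0$ have at most $n^{O((d+1)\log(k+d))}$ distinct sign vectors.
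\end{theorem}

\begin{remark}
Every tree satisfies the uniqueness assumption of~\cite{dtg}, so the examples depart from that setting only in the response. The lower bounds concern following the path of one lasso exactly. They do not apply to solving~\eqref{eq:lasso} for a single $\lambda$, or to running a separate lasso for each target.
\end{remark}

\section{A long solution path on a line}\label{sec:lower}

The main step is the following proposition.

\begin{proposition}\label{prop:lower}
Let $L\ge1$ and $N\ge3$ be integers, and let $n=12\cdot5^LLN^2$. The line with $n$ vertices admits nonnegative weights and a response $y\in\{0,\pm1\}^n$ with a separated set of $(N+1)^L$ times. The response has sum zero and at most $12L\cdot4^L$ nonzero entries. The weights and the times are at most $n^{O(L)}$.
\end{proposition}

We do not trace the steps of LARS. We write down one solution of~\eqref{eq:kkt} for each string of $L$ digits in $\{0,\dots,N\}$.

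\subsection{KKT conditions in cumulative form}
For a function $U$ on $\{0,\dots,n\}$, define its \emph{curvature} at $0<x<n$ by
\[
\kappa_x(U)=2U(x)-U(x-1)-U(x+1).
\]
It is positive at a concave corner and negative at a convex corner. Let $Y$ and $U$ both vanish at $0$ and $n$, and set
\[
y_v=Y(v)-Y(v-1),\qquad \phi_v=U(v)-U(v-1),\qquad f_x=\tau Y(x)-U(x).
\]
Then $\sum_vy_v=0$ and $\phi+Df=\tau y$, while $(D^T\phi)_x=\kappa_x(U)$. So $f$ is the solution at time $\tau$ provided that
\begin{equation}\label{eq:string}
\kappa_x(U)\in w_x\Sign\big(\tau Y(x)-U(x)\big)\qquad(0<x<n).
\end{equation}

\subsection{Nested polygons}
Put $S=LN^2$ and $r_l=6\cdot5^{L-l}S$ for $1\le l\le L$, so that $n=10r_1$. We define continuous piecewise linear functions $P_1,\dots,P_L$ on $[0,n]$. Let $C_l$ be the set of corners of $P_l$ in $(0,n)$. For $c\in C_l$, let $\sigma_c=+1$ if the corner is concave and $\sigma_c=-1$ if it is convex.

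The function $P_1$ is the tent through $(0,0)$, $(n/2,1)$ and $(n,0)$. To obtain $P_{l+1}$, replace $P_l$ on $[c-2r_l,c+2r_l]$, for each $c\in C_l$, by the polygon through
\[
\big(c-2r_l,P_l(c-2r_l)\big),\quad \big(c-r_l,\sigma_c(l+1)\big),\quad \big(c+r_l,\sigma_c(l+1)\big),\quad \big(c+2r_l,P_l(c+2r_l)\big).
\]
Thus a plateau is placed above each concave corner and below each convex one; see Figure~\ref{fig:polygons}.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=1.15,yscale=0.65]
\draw[gray] (0,0)--(10,0);
\draw[blue,very thick,dotted] (0,0)--(5,1)--(10,0);
\draw[red,very thick,dashed] (0,0)--(3,0.6)--(4,2)--(6,2)--(7,0.6)--(10,0);
\draw (0,0)--(2.6,0.52)--(2.8,-3)--(3.2,-3)--(3.4,1.16)--(3.6,1.44)--(3.8,3)--(4.2,3)--(4.4,2)--(5.6,2)--(5.8,3)--(6.2,3)--(6.4,1.44)--(6.6,1.16)--(6.8,-3)--(7.2,-3)--(7.4,0.52)--(10,0);
\node[below] at (0,0) {$0$};
\node[below] at (10,0) {$n$};
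\end{tikzpicture}
\caption{The polygons $P_1$ (dotted), $P_2$ (dashed) and $P_3$ (solid). Near a corner of one polygon, all later polygons are equal to the same constant.}
\label{fig:polygons}
\end{figure}

\begin{lemma}\label{lem:polygons}
Let $\varepsilon=1/(15N^2)$ and $J_c=[c-3S,c+3S]$.
\begin{itemize}
\item[(i)] The function $P_l$ vanishes at $0$ and $n$, satisfies $|P_l|\le l$, and has slopes at most $\varepsilon$ in absolute value. Its corners are integers, and $1\le|C_l|\le4^{l-1}$.
\item[(ii)] The intervals $J_c$, over all corners of all levels, are at distance at least $2S$ from each other and from $0$ and $n$.
\item[(iii)] If $c\in C_l$ and $l'>l$, then $P_{l'}=\sigma_c(l+1)$ on $J_c$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{apdx:polygons}.

To each $c\in C_l$ we attach two \emph{zones} $[z-S,z+S]$, with centers $z=c-2S$ and $z=c+2S$. They have \emph{level} $l$ and \emph{sign} $\sigma_c$. Distinct zones are at least $2S$ apart. In a zone with center $z$, the edges $z+1,\dots,z+N$ are called \emph{switches}, and $z+j$ has \emph{type} $(l,j)$. The two edges $z\pm S$ are called \emph{anchors}.

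For $1\le j\le N$, let $\chi_{l,j}$ be obtained from $P_l$ by cutting off every corner $c\in C_l$ with the chord over $[c-2S+j,\,c+2S+j]$. Then $|\chi_{l,j}|\le l$, and its slopes are at most $\varepsilon$ in absolute value. Its corners are exactly the switches of type $(l,j)$. At such a switch $x$, in a zone of sign $\sigma$,
\begin{equation}\label{eq:curv}
0<\sigma\,\kappa_x(\chi_{l,j})\le2\varepsilon.
\end{equation}
By parts (ii) and (iii) of Lemma~\ref{lem:polygons},
\begin{equation}\label{eq:flat}
\chi_{l',j}=\sigma(l+1)\quad\text{on every zone of level $l<l'$ and sign $\sigma$.}
\end{equation}

We will make $Y$ equal to $\sigma(l+1)$ on the switches of such a zone. By~\eqref{eq:flat}, raising $\tau$ by any amount and adding the same multiple of $\chi_{l',j}$ to $U$ then leaves the flow unchanged on all switches of lower level. This lets the lower digits run through all their values again after each increase of digit $l'$.

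\subsection{Weights, response and times}
Set $B=10LN+1$ and $\tau_0=8LSB^L$. For a zone with center $z$, level $l$ and sign $\sigma$, put
\begin{align*}
h_z&=\sigma(l+1)-P_l(z),\\
u_z(x)&=h_z\Big(x-z-\frac12\Big)+\frac12\sum_{j=1}^N\kappa_{z+j}(\chi_{l,j})\,\max(x-z-j,0).
\end{align*}
Note that $1\le\sigma h_z\le2L+1$. On this zone define
\[
U^0(x)=\tau_0\,\sigma(l+1)+B^lu_z(x).
\]
Set $U^0(0)=U^0(n)=0$, and interpolate linearly outside the zones. The weights are
\[
w_x=|\kappa_x(U^0)|.
\]
They vanish except at switches and anchors.

Next we define $Y$. Put $Y(0)=Y(n)=0$. On the switches of a zone of level $l$ and sign $\sigma$, put $Y=\sigma(l+1)$. At an anchor $x$, put $Y(x)=L+2$ if $\kappa_x(U^0)\ge0$, and $Y(x)=-(L+2)$ otherwise. Fill each remaining gap monotonically, with increments in $\{0,\pm1\}$.

There is room to do this. A gap inside a zone has length at least $S-N\ge2L+3$, and $Y$ changes across it by at most $2L+3$. A gap outside the zones has length at least $2S\ge2L+4$, and $Y$ changes across it by at most $2L+4$. There are $Z\le\frac23(4^L-1)$ zones and $3Z+1$ gaps. The number of terminals is therefore at most $(3Z+1)(2L+4)\le12L\cdot4^L$.

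Finally, for a string $q=(q_1,\dots,q_L)\in\{0,\dots,N\}^L$, define
\begin{equation}\label{eq:candidate}
\tau_q=\tau_0+\sum_{l=1}^LB^lq_l,\qquad
U^q=U^0+\sum_{l=1}^LB^l\sum_{j=1}^{q_l}\chi_{l,j},\qquad
f^q=\tau_qY-U^q.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}
We check~\eqref{eq:string} for $(\tau_q,U^q)$ in three cases:
\begin{itemize}
\item[(a)] at the switches;
\item[(b)] at the anchors;
\item[(c)] at all other edges.
\end{itemize}

\emph{Proof of (a):} Let $x=z+j$ be a switch in a zone of level $l$ and sign $\sigma$. The definition of $u_z$ gives $\kappa_x(U^0)=-\frac12B^l\kappa_x(\chi_{l,j})$. The only other function in~\eqref{eq:candidate} that can have a corner at $x$ is $\chi_{l,j}$, which is present exactly when $q_l\ge j$. By~\eqref{eq:curv},
\begin{equation}\label{eq:force}
\kappa_x(U^q)=w_x\,\sigma\sign\Big(q_l-j+\frac12\Big).
\end{equation}
For the flow, the terms in $\tau_0$ cancel, and the levels above $l$ cancel by~\eqref{eq:flat}. This leaves
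\begin{equation}\label{eq:three}
\frac{f^q_x}{B^l}=-u_z(x)+\sum_{i=1}^{q_l}\big(Y(x)-\chi_{l,i}(x)\big)+\sum_{l'<l}B^{l'-l}\sum_{i=1}^{q_{l'}}\big(Y(x)-\chi_{l',i}(x)\big).
\end{equation}
We estimate the three terms.
\begin{itemize}
\item By~\eqref{eq:curv}, the first term is within $\varepsilon N^2$ of $-h_z(j-\frac12)$.
\item The functions $\chi_{l,i}$ and $P_l$ agree at $z+i$, so $|\chi_{l,i}(x)-P_l(z)|\le2\varepsilon N$. The second term is therefore within $2\varepsilon N^2$ of $q_lh_z$.
\item The third term has absolute value at most $2LN/(B-1)=\frac15$.
\end{itemize}
Since $3\varepsilon N^2=\frac15$, equation~\eqref{eq:three} yields
\[
\Big|\frac{f^q_x}{B^l}-h_z\Big(q_l-j+\frac12\Big)\Big|\le\frac25.
\]
Now $\sigma h_z\ge1$ and $|q_l-j+\frac12|\ge\frac12$. Consequently,
\begin{equation}\label{eq:sign}
\sign f^q_x=\sigma\sign\Big(q_l-j+\frac12\Big),\qquad |f^q_x|\ge\frac{B^l}{10}\ge1.
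\end{equation}
Together with~\eqref{eq:force}, this proves~\eqref{eq:string} at $x$.

\emph{Proof of (b):} Let $x$ be an anchor of a zone with center $z$, level $l$ and sign $\sigma$. Then $\kappa_x(U^q)=\kappa_x(U^0)=w_x\sign Y(x)$, and
\[
f^q_x=\tau_0\big(Y(x)-\sigma(l+1)\big)-B^lu_z(x)+\sum_{l'=1}^LB^{l'}\sum_{i=1}^{q_{l'}}\big(Y(x)-\chi_{l',i}(x)\big).
\]
The first term has the sign of $Y(x)$ and absolute value at least $\tau_0=8LSB^L$. For the second term,
\[
|u_z(x)|\le(2L+1)\big(S+\tfrac12\big)+\varepsilon NS\le4LS.
\]
The last term has absolute value at most $2B^LN(2L+2)\le3LSB^L$. Hence $f^q_x$ has the sign of $Y(x)$, as required.

\emph{Proof of (c):} Here $w_x=0$ and $\kappa_x(U^q)=0$, so~\eqref{eq:string} holds.

Thus $f^q$ is the solution at time $\tau_q$. If $q_l<q'_l$, then by~\eqref{eq:sign} any switch of type $(l,q'_l)$ separates $\tau_q$ from $\tau_{q'}$. Such a switch exists because $C_l\neq\emptyset$. Finally, $\tau_q\le2\tau_0$ and $w_x\le4\max|U^0|\le4(L+2)\tau_0$. Since $B,L,S\le n$, these bounds are $n^{O(L)}$. \hfill$\square$

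\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:parameters}
Let $3600\le k\le n$. Apply Proposition~\ref{prop:lower} with
\[
L=\lfloor\log_{3600}k\rfloor,\qquad N=\lfloor n^{1/4}\rfloor.
\]
The resulting line has at most $60^LN^2\le\sqrt{kn}\le n$ vertices and at most $48^L\le k$ terminals. It has $(N+1)^L\ge n^{L/4}$ separated times. Lemma~\ref{lem:round} gives the required instance.

For $2\le k<3600$ it suffices to exhibit $n$ pieces with two terminals. Take $y=y^{(1,n)}$, with weight $n^2$ on the last edge and unit weights elsewhere. By~\eqref{eq:kkt}, edge $x\le n-2$ becomes active at time $x(x+1)/2$, and the last edge becomes active later. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:source}}\label{sec:source}
Use the construction of Section~\ref{sec:parameters} with both $n$ and $k$ replaced by $\lfloor(n-1)/2\rfloor$, and stop before applying Lemma~\ref{lem:round}. This gives a line with $n_0\le(n-1)/2$ vertices, weights $w$, a response $y\in\{0,\pm1\}^{n_0}$ of sum zero, and $n^{\Omega(\log n)}$ separated times.

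Form a new line with vertices $s,1',1'',2',2'',\dots,n_0',n_0''$, in this order. Give $(v',v'')$ weight $0$, and give $(v'',(v+1)')$ weight $w_v/2$. Declare exactly $1-y_v$ of the two vertices $v',v''$ to be targets. There are then $n_0$ targets, and $\hat y=\sum_{t\in T}\yst$ satisfies $\hat y_{v'}+\hat y_{v''}=y_v-1$.

Let $(\phi,f)$ solve the old instance at one of the separated times $\tau$. Set
\[
\hat\phi_s=\tau n_0,\qquad \hat\phi_{v'}=\hat\phi_{v''}=\frac{\phi_v-\tau}{2}.
\]
Put flow $0$ on $(s,1')$ and flow $f_v$ on $(v'',(v+1)')$. Choose the flow on $(v',v'')$ so that the first equation of~\eqref{eq:kkt} holds at $v'$. It then holds at $v''$ as well, because the sum of the equations at $v'$ and $v''$ is the old equation at $v$.

The edge conditions hold on $(v',v'')$ trivially, and on $(v'',(v+1)')$ by the old ones. They hold on $(s,1')$ if its weight is the maximum of $|\hat\phi_s-\hat\phi_{1'}|$ over the separated times, which is $n^{O(\log n)}$. The times thus remain separated, and Lemma~\ref{lem:round} completes the proof. \hfill$\square$

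\begin{remark}
Weights of size $n^{\Omega(\log n)}$ are necessary in Theorem~\ref{thm:source}. Suppose that a line has integer weights at most $w_{\max}$. At each breakpoint, the flow of some edge $e$ vanishes although it is nonzero on an adjacent piece. On that piece, let $I$ be the interval of vertices connected to $e$ by edges with nonzero flow, and let $I'$ be its part to the left of $e$. Summing~\eqref{eq:kkt} over $I'$ and over $I$ gives
\[
|I|\,f_e=\tau\sum_{u\in I',\,v\in I}(y_u-y_v)-\sum_{u\in I',\,v\in I}(\phi_u-\phi_v).
\]
The last sum is a constant integer of absolute value at most $n^3w_{\max}$. Together with $I$ and $e$, it determines the breakpoint. So there are $O(n^6w_{\max})$ pieces.
\end{remark}

\section{Upper bound on trees}\label{sec:upper}

We prove a statement with several parameters and with masses at the vertices. The parameters will account for cycles, and the masses are used in Section~\ref{sec:relation}.

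\begin{proposition}\label{prop:upper}
Consider a tree with $n\ge2$ vertices, weights $w_e>0$, masses $\mu_v>0$, and a distinguished vertex $v_*$. Let $b:\R^p\to\R^n$ be a linear map, $p\ge1$, whose coordinates vanish outside a set of at most $K$ \emph{marked} vertices, where $K\ge2$. As $(\theta,\phi,f)$ ranges over the solutions of
\begin{subequations}\label{eq:system}
\begin{align}
(D^T\phi)_e&\in w_e\Sign(f_e)&&\text{for all edges }e,\label{eq:edge}\\
\mu_v\phi_v+(Df)_v&=b_v(\theta)&&\text{for all vertices }v\ne v_*,\label{eq:balance}
\end{align}
\end{subequations}
the vector $\sign(f)$ takes at most $n^{O(p\log K)}$ values.
\end{proposition}

A \emph{cluster} is a subtree $H$ with at least one edge, together with one or two \emph{boundary} vertices. The boundary must include every vertex of $H$ that meets an edge outside $H$. The other vertices of $H$ are \emph{interior}. A \emph{local solution} at $\theta$ is a pair $(\phi,f)$ on $H$ satisfying~\eqref{eq:edge} on the edges of $H$ and~\eqref{eq:balance} at its interior vertices. The \emph{list} $\calL_H(\theta)$ is the set of vectors $\sign(f)$ of all local solutions at $\theta$.

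\subsection{The list at one parameter value}

\begin{lemma}\label{lem:list}
For every cluster $H$ and every $\theta$, we have $|\calL_H(\theta)|\le16n^6$.
\end{lemma}

\begin{proof}
Call the path $v_0,\dots,v_\ell$ between the boundary vertices the \emph{spine}, with $\ell=0$ if there is only one boundary vertex. Call the other edges of $H$ \emph{hanging}. Reorienting edges does not change the size of the list. Orient the spine from $v_0$ to $v_\ell$, and the hanging edges away from the spine. Give the label $i(e)=i$ to the spine edge $(v_{i-1},v_i)$ and to all edges that hang from $v_i$.

Take two local solutions at $\theta$, and put $u=\phi-\phi'$ and $g=f-f'$. Since $\Sign$ is monotone,
\begin{equation}\label{eq:monotone}
g_e(u_a-u_{a'})\ge0\qquad\text{for every edge } e=(a,a').
\end{equation}
An interior vertex $v$ has exactly one incoming edge $e$, and~\eqref{eq:balance} gives
\begin{equation}\label{eq:conserve}
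g_e=\mu_vu_v+\sum_{e'\text{ leaving }v}g_{e'}.
\end{equation}
Each implication below also holds with all signs reversed.

\emph{Hanging edges.} We claim that $g_e>0$ on a hanging edge $e=(a,a')$ implies $u_a\ge u_{a'}>0$. We argue by induction from the leaves. By~\eqref{eq:conserve}, either $u_{a'}>0$ or some edge leaving $a'$ has $g>0$. In the second case the induction hypothesis gives $u_{a'}>0$ too. Then~\eqref{eq:monotone} proves the claim.

Now suppose that $u_a>0$ at a vertex $a$ off the spine. By the claim, no edge leaving $a$ has $g<0$. So~\eqref{eq:conserve} gives $g>0$ on the edge entering $a$. Repeating these two steps up to the spine shows that
\begin{equation}\label{eq:hanging}
g_e\neq0\ \Longrightarrow\ \sign g_e=\sign u_{v_{i(e)}}\qquad\text{for every hanging edge } e.
\end{equation}

\emph{The spine.} Write $u_i=u_{v_i}$, and write $g_i$ for the value of $g$ on $(v_{i-1},v_i)$. By~\eqref{eq:conserve} and~\eqref{eq:hanging},
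\begin{equation}\label{eq:spine}
\sign(g_i-g_{i+1})=\sign u_i\qquad(0<i<\ell).
\end{equation}
If $g_j\le0<u_j$, then~\eqref{eq:spine} and~\eqref{eq:monotone} give $g_i<0<u_i$ for all $i>j$, by induction. This situation arises in the following two cases.
\begin{itemize}
\item If $u_{j-1}\le0<u_j$, then $g_j\le0$ by~\eqref{eq:monotone}.
\item If $g_{j-1}\ge0>g_j$, then $u_j\ge u_{j-1}>0$ by~\eqref{eq:spine} and~\eqref{eq:monotone}.
\end{itemize}
Thus, ignoring zeros, each of the sequences $(u_i)$ and $(g_i)$ changes sign at most once.

\emph{Counting.} Let $\pi=\sign(f)$ and $\pi'=\sign(f')$. Wherever $\pi_e-\pi'_e$ is nonzero, it has the sign of $g_e$. Let $E$ be either the set of spine edges or the set of hanging edges. By the above, there is a half-integer $t$ such that the numbers
\[
(i(e)-t)(\pi_e-\pi'_e),\qquad e\in E,
\]
are all nonnegative or all nonpositive. If their sum is zero, then $\pi=\pi'$ on $E$. Hence the restriction to $E$ of a vector in the list is determined by the two integers $\sum_{e\in E}\pi_e$ and $\sum_{e\in E}i(e)\pi_e$. These take at most $2n$ and $2n^2$ values. The two choices of $E$ give the bound $(4n^3)^2$.
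\end{proof}

\subsection{Dependence on the parameter}

\begin{lemma}\label{lem:polyhedron}
For every cluster $H$ and sign vector $\pi$, the set $\{\theta:\pi\in\calL_H(\theta)\}$ is defined by at most $n^4$ strict or weak affine inequalities.
\end{lemma}

\begin{proof}
Add a free variable to the right side of~\eqref{eq:balance} at each boundary vertex, and impose the equation, with the edges of $H$ only, at every vertex of $H$. This does not change the local solutions. The vector $\pi$ prescribes $f_e=0$ where $\pi_e=0$, and $(D^T\phi)_e=\pi_ew_e$ elsewhere. The incidence columns of a forest are independent and the masses are positive. So these equations determine $(\phi,f)$ as an affine function of $\theta$ and the free variables.

The remaining conditions are $\pi_ef_e>0$ where $\pi_e\ne0$, and $|(D^T\phi)_e|\le w_e$ elsewhere. They form at most $2n$ affine inequalities. Fourier--Motzkin elimination of one variable turns $M$ inequalities into at most $\max(M,M^2/4)$. Eliminating the free variables, of which there are at most two, leaves at most $n^4$ inequalities.
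\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
We first build a hierarchy of clusters. Its root is the whole tree, with boundary $\{v_*\}$. A cluster without marked interior vertices is a leaf of the hierarchy, and its list does not depend on $\theta$.

Suppose that $H$ has $j\ge1$ marked interior vertices. Choose a centroid $c$, so that each component of $H-c$ contains at most $j/2$ of them. Collect these components into at most three groups, each still containing at most $j/2$. This is possible because, among four or more groups, the two lightest can be merged. Each group together with $c$ is a subtree. Its boundary consists of $c$ and the boundary vertices of $H$ that it contains.

At most one of these subtrees has three boundary vertices. In that case let $c'$ be their median, the vertex common to the three paths between them. Split the subtree at $c'$ into at most three parts, each with boundary consisting of $c'$ and at most one of those vertices.

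We have divided the edges of $H$ among at most five clusters, its \emph{children}, each with at most $j/2$ marked interior vertices. A local solution on $H$ restricts to a local solution on each child. The depth of the hierarchy is at most $h=\lfloor\log K\rfloor+1$. Clusters at the same depth are edge-disjoint, so there are fewer than $n$ of them.

Let $\Gamma_i(\theta)$ record the lists at $\theta$ of all clusters of depth at least $i$. Then $\Gamma_h$ is constant. Fix a value of $\Gamma_{i+1}$. For each non-leaf cluster of depth $i$, this fixes the lists of its children. By Lemma~\ref{lem:list}, at most $(16n^6)^5$ sign vectors remain as candidates for its own list. By Lemma~\ref{lem:polyhedron}, $\Gamma_i(\theta)$ is then determined by the signs of a fixed collection of at most
\[
M=n\cdot(16n^6)^5\cdot n^4
\]
affine functions of $\theta$. The standard bound on the faces of a hyperplane arrangement shows that $M$ affine functions on $\R^p$ have at most $\sum_{j\le p}\binom Mj2^j\le(2M+1)^p$ sign vectors.

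It follows that $\Gamma_0$ takes at most $(2M+1)^{ph}$ values. For each value, the list of the root has at most $16n^6$ members. The product is $n^{O(p\log K)}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Choose a spanning tree. Let $\theta\in\R^{d+1}$ consist of $\tau$ and the flows on the $d$ remaining edges. Move the contributions of these edges to the right side of the first equation in~\eqref{eq:kkt}. The restriction of any solution to the tree then satisfies~\eqref{eq:system}, with unit masses and at most $k+2d$ marked vertices. Proposition~\ref{prop:upper} bounds the number of sign vectors on the tree. The other edges contribute a factor of at most $3^d$. \hfill$\square$

\section{Relationship with one-dimensional regression}\label{sec:relation}

\subsection{Lipschitz regression}
Given points $t_1<\dots<t_n$ and data $y\in\R^n$, the least squares fit with Lipschitz constant $\lambda$ is the solution of
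\begin{equation}\label{eq:lipschitz}
\min_{r\in\R^n}~\|y-r\|_2^2\qquad\text{s.t.}\quad|r_{x+1}-r_x|\le\lambda\,(t_{x+1}-t_x),\quad1\le x<n.
\end{equation}

\begin{corollary}
As a function of $\lambda$, the solution of~\eqref{eq:lipschitz} has $n^{\Theta(\log n)}$ pieces in the worst case over the points and the data. The lower bound holds with data in $\{0,1\}$.
\end{corollary}

\begin{proof}
Take the line with $w_x=t_{x+1}-t_x$. The conditions~\eqref{eq:kkt} are the optimality conditions of~\eqref{eq:lipschitz} for $r=\lambda\phi=y-Q\beta$. Since $Q$ is injective, $r$ and $\beta$ have the same pieces. This gives the upper bound.

For the lower bound, delete $s$ from the line built in Section~\ref{sec:source}. Its edge carries no flow at the separated times, so they remain separated. The remaining responses lie in $\{0,-1\}$. Reverse their sign and apply Lemma~\ref{lem:round}.
\end{proof}

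\subsection{Tridiagonal Gram matrices}

\begin{corollary}
Over all responses and all designs $X$ with $m$ columns for which $X^TX$ is nonsingular and tridiagonal, the largest number of pieces of the lasso path is $m^{\Theta(\log m)}$.
\end{corollary}

\begin{proof}
On a line, $Q^TQ$ is nonsingular and tridiagonal, which gives the lower bound.

For the upper bound, write $X^TX=R^TR$, where the Cholesky factor $R$ is upper bidiagonal. After a change of response we may replace $X$ by $R$. If some $R_{j-1,j}$ is zero, the problem splits into independent blocks, and every breakpoint is a breakpoint of one block. So assume that none is zero.

Put $a_0=0$, $a_1=1$ and $a_j=-a_{j-1}R_{jj}/R_{j-1,j}$ for $j\ge2$. Consider the line on $\{0,\dots,m\}$ with weight $|a_j|/R_{jj}$ on the edge $(j-1,j)$. Up to the signs of the coefficients, the loss has the form $\frac12\sum_{v}a_v^2\,(y-Q\beta)_v^2$ for some $y$. With $\phi_v=\tau a_v^2(y-Q\beta)_v$, the optimality conditions imply~\eqref{eq:system} for $v_*=0$, $b(\tau)=\tau y$, and $\mu_v=a_v^{-2}$ when $v\ge1$. Proposition~\ref{prop:upper} with $p=1$ completes the proof.
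\end{proof}

\section{Conclusion}
The linear step bound of~\cite{dtg} does not extend to a polynomial bound for many targets, even on a line. On trees the loss is exactly quasi-polynomial: the exponent of $n$ is of order $\log k$ for $k$ terminals. We have not determined the constant in this exponent. We also do not know whether the dependence on the number of cycles in Theorem~\ref{thm:upper} is sharp, or whether a quasi-polynomial bound holds for all series-parallel graphs.

\appendix

\subsection{Proof of Lemma~\ref{lem:round}}\label{apdx:round}
Give the appended edges weight $A$. Comparison with $f=0$ in~\eqref{eq:flow} shows that $\|\phi\|_2\le\tau\|y\|_2\le A$ at the separated times. Extending $\phi$ and $f$ by zero therefore preserves~\eqref{eq:kkt}.

Replace each weight $w_x$ by the smallest multiple $w'_x$ of $n^{-3}$ that exceeds it. Let $f$ and $f'$ be the old and new solutions at the same time, and put $g=f-f'$. Write $(D^T\phi)_x=w_x\gamma_x$ and $(D^T\phi')_x=w'_x\gamma'_x$, with $\gamma_x\in\Sign(f_x)$ and $\gamma'_x\in\Sign(f'_x)$. We have $\phi-\phi'=-Dg$ and $(\gamma_x-\gamma'_x)g_x\ge0$. Hence
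\[
\|Dg\|_2^2=\sum_x(w'_x\gamma'_x-w_x\gamma_x)g_x\le\sum_x(w'_x-w_x)|g_x|\le n^{-2}\|g\|_\infty.
\]
Since $g_x=\sum_{v\le x}(Dg)_v$, we also have $\|g\|_\infty^2\le n\|Dg\|_2^2$. Thus $\|g\|_\infty\le1/n$. For any two of the separated times, some edge $x$ therefore still has flows of strictly opposite signs.

Between these two times, $(D^T\phi')_x$ moves continuously between $w'_x$ and $-w'_x$. It lies strictly between these values on an open interval, where $\beta_x$ must vanish. So $\beta_x$ is not affine between the two corresponding values of $\lambda$, and no piece contains both. Finally, multiplying all weights by $n^3$ makes them integers and only rescales the solution path. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:polygons}}\label{apdx:polygons}
We show by induction that the points of $C_l\cup\{0,n\}$ are integers at least $5r_l$ apart. This holds for $l=1$. If it holds for $l$, then the intervals $[c-2r_l,c+2r_l]$ are disjoint and lie inside $(0,n)$, so $P_{l+1}$ is well defined. Its corners are among the points $c\pm r_l$ and $c\pm2r_l$. These points, together with $0$ and $n$, are at least $r_l=5r_{l+1}$ apart.

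The bounds $|P_l|\le l$ and $|C_l|\le4^{l-1}$ follow from the construction. The set $C_l$ is nonempty because $P_l$ is not identically zero and vanishes at both ends. Each slope is at most $2l/(5r_l)\le2L/(30S)=\varepsilon$ in absolute value. This proves (i).

Let $c\in C_l$ and $c'\in C_{l'}$, with $l'>l$. Every point of $C_{l+1}$ is at distance at least $r_l$ from $c$. The point $c'$ is within $2(r_{l+1}+\dots+r_{l'-1})$ of some point of $C_{l+1}$. Therefore
\[
|c-c'|-2r_{l'}\ \ge\ r_l-2\sum_{i=l+1}^{l'}r_i\ >\ \frac{r_l}{2}\ \ge\ 3S.
\]
So no replacement made at a level above $l$ touches $J_c$. Since $P_{l+1}=\sigma_c(l+1)$ on $J_c$, this proves (iii). The same inequality gives $|c-c'|>15S$. Corners of the same level are at least $30S$ from each other and from the ends, which proves (ii). \hfill$\square$

\end{document}
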